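# On the Width of the Optimal Two-Layer ReLU Network in the Teacher-Student Setting

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse regularization is expected to reduce an over-parameterized student network to the width of its teacher. We ask how many neurons the global minimizer actually has. For an orthogonal ReLU teacher with $m\ge2$ neurons in dimension $d$ and $n$ noiseless samples, the answer stays random as $n\to\infty$, and we find its exact limit law. If the regularization parameter $\lambda$ is small and $n\lambda\to\infty$, the width converges in distribution to $m$ plus a sum of $m(d-1)$ independent Bernoulli variables. When $\lambda\to0$, their parameters are elementary functions of $m$, and the limit has mean at least $(m-2)d$. We also prove that letting $\lambda$ vanish faster does not restore width $m$ with high probability, which corrects a published claim. The proof identifies the neurons with contact points of a random convex envelope and counts them through the weak continuity of Jacobians.

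## 1. Introduction

Training a wide two-layer ReLU network with weight decay is equivalent to regression over measures with a total variation penalty. Neurons are the atoms of the measure, so the penalty selects a width. This is the smallest width at which any optimization method can reach the global minimum.

The general upper bounds on this width grow with $n$. Some minimizer has at most $n+1$ neurons (Pilanci & Ergen, 2020), and a minimizer has at most one neuron per activation pattern (de Dios & Bruna, 2020). Del Grande et al. (2026) proved that the width is stable under small regularization and noise, provided that the minimal-norm dual certificate is non-degenerate. For random inputs, Akiyama & Suzuki (2021) studied an orthogonal teacher with positive weights. They computed the population pre-certificate and observed that its coefficients are nonnegative. Their Theorem 3.5 states that, with high probability, the minimizer has exactly $m$ neurons once $\lambda$ is small enough.

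That nonnegativity has a further consequence. It makes the empirical certificate convex and piecewise linear, with kinks about $1/n$ apart, and a neuron lying near a kink gains by splitting across it. This leads us to ask for the *distribution* of the width, a question we have not seen considered. Our contributions are the following.

- We determine the joint limit law of the numbers of student neurons attached to the teacher neurons, for small $\lambda$ with $n\lambda\to\infty$, including fixed $\lambda$ (Theorem 3.2). Its generating function is a determinant.
- We evaluate the law in closed form for $\lambda\to0$. We also show that $md$ is the exact student width needed to attain the global minimum with probability tending to one (Corollary 3.3).
- We bound the probability of width $m$ away from one when $n\lambda$ stays bounded, even for arbitrarily small data-dependent $\lambda$ (Theorem 4.1). Thus the $m$-atom assertion of Akiyama & Suzuki (2021) fails for every $m\ge2$.

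### 1.1 Other Related Works

**Support recovery.** Duval & Peyré (2015) linked support stability to the pre-certificate. They later showed that spikes can double on a fine grid (Duval & Peyré, 2017), and here the sample acts somewhat like a random grid. Wang et al. (2022) gave isometry conditions for recovering planted ReLU neurons. Zhou & Ge (2024) used a population certificate to analyze gradient descent.

**Neuron splitting.** For smooth objectives, a second-order matrix decides whether splitting a neuron lowers the loss (Fukumizu & Amari, 2000; Liu et al., 2019). For the population ReLU loss, this matrix integrates the residual over the neuron's hyperplane; see, e.g., Huang et al. (2026). Our matrix $H_j$ is of this kind. Its eigenvalues are below one, so the population criterion forbids splitting. We find that, as $\lambda\to0$, these eigenvalues are the *probabilities* of splitting on a finite sample.

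**Random convex envelopes.** Envelopes of perturbed paraboloids are classical in Burgers turbulence (Bec & Khanin, 2007). Ours decomposes space like the mixed complex of Edelsbrunner (1999). Edelsbrunner & Nikitenko (2020, Corollary 5.1) showed that the mixed volumes of a Delaunay mosaic are given by binomial coefficients. Proposition A.4 is an anisotropic relative of their identity, with a different proof.

### 1.2 Notations

We write $\sigma(t)=\max\{t,0\}$, $[m]=\{1,\dots,m\}$, and $x(k)$ for the $k$-th coordinate of $x$. The closed ball with center $h$ and radius $T$ is $B(h,T)$. Constants $c,C>0$ depend only on $d$ and the teacher. Let $\kappa$ be the density at $0$ of $x(1)$ for $x$ uniform on $\mathbb S^{d-1}$. For a function $p$ on the unit sphere of a hyperplane $E\subset\mathbb R^d$, put
$$\mathcal H_E[p]=\kappa\int p(x)\,xx^\top\,dx,$$
where $dx$ is the uniform probability on that sphere. We call $p$ *piecewise linear* if at almost every point it agrees with one of finitely many linear forms.

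## 2. Problem Settings

**Teacher-student model.** Fix $2\le m\le d$. The inputs $x_1,\dots,x_n$ are independent and uniform on $\mathbb S^{d-1}$, and $y_i=f^\circ(x_i)$. The teacher has orthogonal neurons and positive weights, so after a rotation
$$f^\circ(x)=\sum_{j=1}^m r_j^\circ\,\sigma(x(j)),\qquad r_j^\circ>0.$$
For $w\in(\mathbb R^d)^m$, define
$$f_w(x)=\sum_j\sigma(\langle w_j,x\rangle),\qquad X_w(x)=\big(x\,1\{\langle w_j,x\rangle>0\}\big)_j,\qquad \Sigma(w)=\mathbb E[X_wX_w^\top].$$
The teacher corresponds to $w^\circ=(r_j^\circ e_j)_j$.

**Regularized empirical risk.** For a signed measure $\nu$ on $\mathbb S^{d-1}$, let $f(x;\nu)=\int\sigma(\langle\theta,x\rangle)\,d\nu(\theta)$ and
$$J(\nu)=\frac1{2n}\sum_{i=1}^n\big(y_i-f(x_i;\nu)\big)^2+\lambda\|\nu\|_{\rm TV}.$$
Training a student of width $M$ with weight decay amounts to minimizing $J$ over measures with at most $M$ atoms. Let $W$ be the number of atoms of a minimizer of $J$, and let $W_j$ count those whose nearest teacher direction is $e_j$.

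## 3. Width of the Global Minimizer

### 3.1 The Population Solution

Define
$$\alpha=m+\frac2\pi,\qquad Z=(m-1)\alpha+\frac{\pi(m+1)}2+2,\qquad \xi_j=\frac{2\pi d}{Z}\Big(\alpha e_j-\sum_{k\in[m]\setminus\{j\}}e_k\Big).$$
The function $p_0=\langle\xi,X_{w^\circ}\rangle$ gives the coefficients of the population pre-certificate of Akiyama & Suzuki (2021). It jumps across $e_j^\perp$, where its larger and smaller one-sided values are
$$p_j^\pm(x)=\sum_{k\ne j}\langle\xi_k,x\rangle1\{x(k)>0\}\pm\sigma(\pm\langle\xi_j,x\rangle).$$
On $e_j^\perp$, the matrix $H_j^\pm=\mathcal H_{e_j^\perp}[p_j^\pm]$ has eigenvalues
$$\beta_0^\pm=\frac{(m-1)\alpha\pm\sqrt{m-1}}Z,\quad \beta_1^\pm=\frac{m\alpha+2\pm\sqrt{m-1}}Z,\quad \beta_2^\pm=\frac{m\alpha-2(m-2)\pm2\sqrt{m-1}}Z, \tag{1}$$
with multiplicities $d-m$, $m-2$ and $1$. All lie in $(0,1)$. Appendix C proves this and the next lemma.

**Lemma 3.1.** There are $\lambda_0>0$, $\epsilon_0\in(0,1/4)$ and a $C^1$ curve $\bar w(\lambda)=w^\circ-\lambda\xi+o(\lambda)$ on $[0,\lambda_0]$ with the following properties. Write $\bar w_j=\bar r_j\bar\theta_j$ with $\bar r_j=|\bar w_j|$, and put
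$$E_j=\bar\theta_j^\perp,\qquad p_\lambda=\frac{f^\circ-f_{\bar w}}\lambda,\qquad \eta_\lambda(\theta)=\mathbb E[p_\lambda(x)\sigma(\langle\theta,x\rangle)].$$
For $0<\lambda\le\lambda_0$:

1. $\mathbb E[p_\lambda X_{\bar w}]=(\bar\theta_j)_j$ and $\Sigma(\bar w)\succeq cI$.
2. $0\le p_\lambda\le C$ on the sphere.
3. $\nabla^2\eta_\lambda(\bar\theta_j+h)\preceq(1-4\epsilon_0)I$ for $h\in E_j$ with $|h|\le\epsilon_0$.
4. $\eta_\lambda(\theta)\le(1-c)|\theta|$ outside the $m$ cones generated by these points $\bar\theta_j+h$.

For $\lambda_*\in(0,\lambda_0]$, let $p_j^*$ be the restriction of $p_{\lambda_*}$ to the unit sphere of $E_j(\lambda_*)$. For $\lambda_*=0$, let $p_j^*=p_j^+$. Then:

5. $p_j^*$ is piecewise linear and positive almost everywhere. If $\lambda_n\to\lambda_*$, $x_n\to x$, $\langle x_n,\bar\theta_j(\lambda_n)\rangle=o(\lambda_n)$, and $x(k)\neq0$ for $k\in[m]\setminus\{j\}$, then $p_{\lambda_n}(x_n)\to p_j^*(x)$.

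Items 1–4 certify that the $m$-neuron network $f_{\bar w}$ minimizes the population objective. Any additional neurons therefore come from sampling.

### 3.2 Main Result 1: Limit Law of the Width

Fix $\lambda_*\in[0,\lambda_0]$ and evaluate $\bar w$ at $\lambda_*$. Let $\Pi_j$ be the orthogonal projection onto $E_j$, and let $H_j=\mathcal H_{E_j}[p_j^*]$. Define the $md\times md$ matrices
$$\Sigma=\Sigma(\bar w),\qquad H={\rm diag}(H_j),\qquad \Gamma=\lambda_*\,{\rm diag}\big((\Pi_j-H_j)/\bar r_j\big),$$
$$K=H^{1/2}\big(I+\Gamma^{1/2}\Sigma^{-1}\Gamma^{1/2}\big)^{-1}H^{1/2}.$$
The matrix $K$ has rank $m(d-1)$ and satisfies $0\preceq K\preceq H\prec I$.

**Theorem 3.2.** The following holds if $\lambda_0$ is small enough, depending only on $d$ and the teacher. Let $\lambda=\lambda_n\in(0,\lambda_0]$ satisfy $\lambda_n\to\lambda_*$ and $n\lambda_n\to\infty$.

With probability tending to one, $J$ has a unique minimizer. It is positive, and its $j$-th cluster of atoms lies within $o(\lambda)$ of $\bar\theta_j(\lambda)$ and has diameter at most $C\log^3(n\lambda)/n$.

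Moreover, $(W_1-1,\dots,W_m-1)$ converges in distribution to the law with generating function
$$\det\big(I+(\mathsf t-I)K\big),\qquad \mathsf t={\rm diag}(t_1I_d,\dots,t_mI_d).$$
In particular, $W-m$ converges in distribution to a sum of independent Bernoulli variables whose parameters are the eigenvalues of $K$.

**Corollary 3.3.** Under these assumptions, a student of fixed width $M$ can attain $\min J$ with probability tending to one if and only if $M\ge md$. If $\lambda_*=0$, the $W_j$ are asymptotically independent and
$$W\ \Rightarrow\ m+{\rm Bin}\big(m(d-m),\beta_0^+\big)+{\rm Bin}\big(m(m-2),\beta_1^+\big)+{\rm Bin}\big(m,\beta_2^+\big)$$
with independent summands. This limit does not depend on the weights $r_j^\circ$, and its mean is at least $(m-2)d$.

*Proof.* The limit law of $W$ has support $\{m,\dots,md\}$, which gives the first claim. If $\lambda_*=0$, then $K={\rm diag}(H_j^+)$. Since $Z\ge m(m+1)$, formula (1) gives $1-\beta_1^+\le1-\beta_0^+\le2/m$ and $1-\beta_2^+\le4/m$. ∎

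**Proof strategy.** Magnify a neighborhood of $\bar\theta_j$ by the factor $n$. The cost of placing a neuron becomes a paraboloid minus a sum of random hinges. A cluster with a given barycenter pays the convex envelope of this cost, and its neurons are the contact points.

Where there are $k+1$ contact points, the Hessian of the envelope is $I-P$ for a projection $P$ of rank $k$. Hence $t^k=\det(I+(t-1)P)$ is a Jacobian determinant. The spatial average of a Jacobian depends only on large-scale behavior, so we may replace $P$ by $H_j$ inside the determinant.

The remaining difficulty is that the barycenter depends on the hinges. We deform the inputs in a way that barely changes their law but sweeps the barycenter across many hinges. This turns the expectation into a spatial average. Appendix A gives the details.

## 4. Arbitrarily Small Regularization

### 4.1 Main Result 2: The Teacher Width Is Not Restored

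**Theorem 4.1.** Let $\Lambda_n\subset(0,\infty)$ be intervals with $\sup_{\lambda\in\Lambda_n}|n\lambda-c_*|\to0$ for some $c_*\in[0,\infty)$. Then
$$\limsup_{n\to\infty}\Pr\big(\text{for some }\lambda\in\Lambda_n,\ J\text{ has a minimizer with at most }m\text{ atoms}\big)\le\delta_{m,d},$$
where
$$\delta_{m,d}=\big[(1-\beta_0^-)^{d-m}(1-\beta_1^-)^{m-2}(1-\beta_2^-)\big]^m<1.$$

The proof is in Appendix B. Combining it with Corollary 3.3 along subsequences shows that the same bound holds for *every* deterministic sequence $\lambda_n\to0$.

**Remark 4.2.** Taking $\Lambda_n=(0,n^{-2}]$ contradicts the $m$-atom assertion of Akiyama & Suzuki (2021, Theorem 3.5). The proof of their "Local evaluation" lemma deduces $|\theta-\theta_j^\circ|\le T$ from $\langle\theta,\theta_j^\circ\rangle=1-T$, whereas this distance is $\sqrt{2T}$. With the correct distance, the kinks contribute at the same order as the curvature of the sphere. Our results are consistent with the student being close to the teacher as a function, and they make no claim about interpolation at $\lambda=0$.

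## 5. Numerical Examples

The table evaluates our formulas for the two teacher sizes in the experiments of Akiyama & Suzuki (2021). The middle three columns refer to the limit law with $\lambda_*=0$. No simulation is involved.

| $(m,d)$ | Mean width | $\Pr(W=m)$ | $\Pr(W=md)$ | $\delta_{m,d}$ |
|---|---|---|---|---|
| $(2,2)$ | $3.56$ | $0.049$ | $0.61$ | $0.42$ |
| $(5,5)$ | $23.06$ | $4.2\times10^{-23}$ | $0.12$ | $6.4\times10^{-14}$ |

## 6. Conclusion

Even with noiseless labels, the optimal student splits each teacher neuron into a random number of nearly parallel neurons, and this number has an explicit determinantal limit law. For a wide teacher and $1/n\ll\lambda\ll1$, the typical width is close to $md$. Our results hold for fixed $m$ and $d$ and small $\lambda$. For bounded $n\lambda$ we have bounded the probability of width $m$, but we have not identified the full law.

## References

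- Akiyama, S. and Suzuki, T. On learnability via gradient method for two-layer ReLU neural networks in teacher-student setting. ICML, 2021.
- Ball, J. M. Convexity conditions and existence theorems in nonlinear elasticity. Arch. Rational Mech. Anal., 1977.
- Bec, J. and Khanin, K. Burgers turbulence. Physics Reports, 2007.
- Clarke, F. H. *Optimization and Nonsmooth Analysis*. Wiley, 1983.
- de Dios, J. and Bruna, J. On sparsity in overparametrised shallow ReLU networks. arXiv:2006.10225, 2020.
- Del Grande, L., Brune, C. and Carioni, M. A dual certificate approach to sparsity in infinite-width shallow neural networks. arXiv:2603.17785, 2026.
- Duval, V. and Peyré, G. Exact support recovery for sparse spikes deconvolution. Found. Comput. Math., 2015.
- Duval, V. and Peyré, G. Sparse regularization on thin grids I: the Lasso. Inverse Problems, 2017.
- Edelsbrunner, H. Deformable smooth surface design. Discrete Comput. Geom., 1999.
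- Edelsbrunner, H. and Nikitenko, A. Average and expected distortion of Voronoi paths and scapes. arXiv:2012.03350, 2020.
- Freedman, D. On tail probabilities for martingales. Ann. Probab., 1975.
- Fukumizu, K. and Amari, S. Local minima and plateaus in hierarchical structures of multilayer perceptrons. Neural Networks, 2000.
- Huang, L., Pang, L., Wang, T. and Lin, J. Local attraction to every effective width in shallow ReLU regression. arXiv:2612.36301, 2026.
- Liu, Q., Wu, L. and Wang, D. Splitting steepest descent for growing neural architectures. NeurIPS, 2019.
- Pilanci, M. and Ergen, T. Neural networks are convex regularizers. ICML, 2020.
- Wang, Y., Hua, Y., Candès, E. and Pilanci, M. Overparameterized ReLU neural networks learn the simplest models. arXiv:2209.15265, 2022.
- Zhou, M. and Ge, R. How does gradient descent learn features: a local analysis for regularized two-layer neural networks. arXiv:2406.01766, 2024.

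## A. Proof of Theorem 3.2

### A.1 Preliminaries

On a Euclidean space $E$, consider functions that are locally of the form
$$\varphi(h)=\tfrac12|h|^2-\sum_ip_i\,\sigma(s_i+\langle x_i,h\rangle)+\text{affine},\qquad p_i\ge0,$$
with a locally finite family of hyperplanes $\{s_i+\langle x_i,h\rangle=0\}$. Let $\hat\varphi$ be the convex envelope, taken on a closed ball or, if $\varphi$ grows quadratically, on $E$.

If an affine function $\ell$ supports $\hat\varphi$ at $h$, then $h$ is a convex combination of *contact points*, where $\varphi=\ell$. Since $\varphi-|\cdot|^2/2$ is concave, an interior contact point $a$ satisfies
$$\varphi(a+t)\le\ell(a+t)+|t|^2/2. \tag{2}$$
If all contact points are interior, averaging gives the same bound for $\hat\varphi$ at $h$ and small $t$. In such regions $\hat\varphi$ is $C^{1,1}$, and $P:=I-\nabla^2\hat\varphi$ satisfies $0\preceq P\preceq I$ almost everywhere.

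**Definition A.1.** A point $h$ is *$(\gamma,T)$-regular of order $k$* if there are an affine function $\ell$ and affinely independent points $a_0,\dots,a_k\in B(h,T/2)$ such that:

- (a) $h$ lies in their simplex, at distance at least $\gamma$ from its relative boundary ($h=a_0$ if $k=0$);
- (b) $\varphi(a_l)=\ell(a_l)$, and each $a_l$ is at distance at least $\gamma$ from all hyperplanes;
- (c) $\varphi-\ell\ge\gamma\min_l|\cdot-a_l|^2$ on $B(h,T)$.

This property depends only on the hinges whose hyperplanes meet $B(h,T)$. We always take $\gamma\le1\le T/2$.

**Lemma A.2.** Suppose that $h$ is regular of order $k$ and that (c) holds on the whole domain with some positive constant. Then $\ell$ is tangent to $\hat\varphi$ at $h$, and $P(h)$ is an orthogonal projection of rank $k$.

*Proof.* For small $t$, let $t^\perp$ be its component orthogonal to the simplex, and put $\ell_t=\ell+\langle t^\perp,\cdot-h\rangle-|t^\perp|^2/2$. Near $a_l$ we have $\varphi-\ell_t=|\cdot-a_l-t^\perp|^2/2$. Elsewhere $\varphi\ge\ell_t$ by (c). By (a), the point $h+t$ lies in the convex hull of the points $a_l+t^\perp$. Thus $\hat\varphi(h+t)=\ell(h+t)+|t^\perp|^2/2$. ∎

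We use the following classical theorem of Morrey and Reshetnyak; see Ball (1977).

**Fact A.3 (Weak continuity of Jacobians).** Let $F_n$ be uniformly Lipschitz maps from a ball of $\mathbb R^q$ to $\mathbb R^q$ that converge uniformly to $F$. Then $\int_V\det\nabla F_n\to\int_V\det\nabla F$ for every measurable subset $V$ of the ball.

### A.2 The Stationary Model

Let $E\subset\mathbb R^d$ be a hyperplane, and let $p\ge0$ be piecewise linear on its unit sphere, with $\mathcal H_E[p]\prec I$. Let $(s_i,x_i)$ be a Poisson process with intensity $\kappa\,ds\,dx$. Put $p_i=p(x_i)$ and discard the points with $p_i=0$. With $z_i^0=1\{s_i>0\}$, define
$$\varphi(h)=\tfrac12|h|^2-\sum_ip_i\big[\sigma(s_i+\langle x_i,h\rangle)-z_i^0(s_i+\langle x_i,h\rangle)\big]. \tag{3}$$

**Proposition A.4.** Almost surely, the origin is $(\gamma,\infty)$-regular for some $\gamma>0$. Its order $k$ satisfies $\mathbb E\,t^k=\det(I+(t-1)\mathcal H_E[p])$.

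*Proof.* **Growth.** Along a ray, the derivative of the sum in (3) is a compound Poisson process. The strong law and the convexity of the sum give, almost surely,
$$\varphi(h)=\tfrac12\langle h,(I-\mathcal H_E[p])h\rangle+o(|h|^2)\qquad(|h|\to\infty).$$
The same then holds for $\hat\varphi$. By convexity, $\nabla\hat\varphi(Lh)/L\to(I-\mathcal H_E[p])h$ locally uniformly as $L\to\infty$.

**Contact sets are simplices.** No contact point lies on a hyperplane, because $\varphi$ has a concave kink there. Label each cell of the arrangement by its $0/1$ activation vector $z$, and put $g_z=\sum_ip_i(z_i-z_i^0)x_i$. An affine minorant with slope $y$ can touch cell $z$ only at $y+g_z$. All touched cells have the same value of
$$\langle y,g_z\rangle+\tfrac12|g_z|^2+\sum_ip_i(z_i-z_i^0)s_i. \tag{4}$$

Suppose that touched cells $z^l$ form a minimal family whose vectors $g_{z^l}$ are affinely dependent. The coefficients $\mu_l$ of the dependence are unique up to scale, and (4) gives
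$$\tfrac12\sum_l\mu_l|g_{z^l}|^2+\sum_ip_is_i\sum_l\mu_lz_i^l=0. \tag{5}$$
To show that this has probability zero, it suffices by countability to consider a fixed number of i.i.d. points in a bounded $s$-window and fixed distinct vectors $z^l$. Translating all $g_{z^l}$ does not change (5), so we may take $g_z=\sum_ip_iz_ix_i$.

Now $\mu$ depends only on the $x_i$, while the $s_i$ have a density. Hence (5) almost surely forces $\sum_l\mu_lz^l=0$. If $\dim E=1$, this is impossible, since activation vectors of distinct cells on a line are affinely independent.

If $\dim E\ge2$, then $\mu$ is the unique affine dependence of the $z^l$, so it is deterministic. Equation (5) becomes
$$\sum_{i,i'}M_{ii'}\,p_ip_{i'}\langle x_i,x_{i'}\rangle=0,\qquad M=\sum_l\mu_lz^l(z^l)^\top,$$
where $M$ has zero diagonal. We claim that $M\neq0$. The affine functions on the finite set $\{z^l\}$ form the proper subspace $\mu^\perp$. If $M=0$, this subspace is closed under products. It contains the constants and separates points, so it would contain every function, a contradiction.

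Choose a nonzero row $i$ of $M$. Almost surely $V=\sum_{i'}M_{ii'}p_{i'}x_{i'}\ne0$. Given the other points, the equation prescribes the value of $p(x_i)\langle V,x_i\rangle$. This has probability zero, because a product of two nonzero linear forms is not constant on any subset of the sphere of positive measure.

**Regularity.** For $k+1$ cells with affinely independent $g_z$, the slopes that touch all of them lie in an affine space of codimension $k$. The relative boundaries of the simplices $y+{\rm conv}\{g_z\}$ therefore lie in finitely many hyperplanes. So almost every $h$ satisfies (a) and (b). Condition (c) follows from quadratic growth and from $\varphi-\ell=|\cdot-a_l|^2/2$ near $a_l$. The law of $\varphi$ modulo affine functions is translation invariant, so the origin is almost surely regular by Fubini's theorem.

**The law.** Let $k(h)$ be the order of $h$, and put
$$F_L(h)=h+(t-1)\big(h-\nabla\hat\varphi(Lh)/L\big).$$
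By Lemma A.2, $\det\nabla F_L(h)=t^{k(Lh)}$ almost everywhere. By Fact A.3, its average over the unit ball tends almost surely to $\det(I+(t-1)\mathcal H_E[p])$. By stationarity, this average has expectation $\mathbb E\,t^k$ for every $L$. Bounded convergence completes the proof. ∎

### A.3 Concentration

We return to the sample, and evaluate $\bar w$, $E_j$ and $\Pi_j$ at $\lambda=\lambda_n$. The matrices $\Sigma,H,\Gamma$ keep their limiting values. Set
$$N=n\lambda,\qquad T=\log^4N,\qquad L=N^{0.1},\qquad R=N^{0.6}.$$
Write $p_i=p_\lambda(x_i)$, $X_i=X_{\bar w}(x_i)$, $X_i^\circ=X_{w^\circ}(x_i)$ and $s_{ij}=n\langle\bar\theta_j,x_i\rangle$. On $E_j$, define
$$\varphi_j(h)=\tfrac12|h|^2-\sum_ip_i\,\sigma(s_{ij}+\langle x_i,h\rangle).$$
A *pattern at $h$* is a vector $z$ with $z_i\in\partial\sigma(s_{ij}+\langle x_i,h\rangle)$. Put $G_j(h,z)=\sum_ip_iz_i\Pi_jx_i$. Its expectation is $\bar G_j(h)=n\Pi_j\nabla\eta_\lambda(\bar\theta_j+h/n)$. Call an index $i$ *exceptional* if $|s_{ij}|\le R$ or $n|x_i(j)|\le R$ for some $j\in[m]$.

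**Lemma A.5.** The following hold on an event $\Omega_n$ of probability tending to one, with deterministic $o(1)$ terms.

1. At most $CR$ indices are exceptional, and $|\lambda\sum_ip_iX_i-N\bar\theta|\le N^{0.55}$.
2. $\Sigma_n:=\frac1n\sum_iX_iX_i^\top=\Sigma+o(1)$, and $\frac1n\sum_iX_iX_i^{\circ\top}=\Sigma(w^\circ)+O(\lambda)+o(1)$.
3. $\frac1n\sum_ip_i\sigma(\langle\theta,x_i\rangle)=\eta_\lambda(\theta)+o(1)$ uniformly on the sphere.
4. Let $|h|\le2R$, $|h'|\le\epsilon_0n$ and $\tau=|h-h'|+T$. At most $C\tau$ hyperplanes meet $B(h,\tau)$. For all patterns $z$ at $h$ and $z'$ at $h'$,
$$\big|G_j(h',z')-G_j(h,z)-\bar G_j(h')+\bar G_j(h)\big|\le\tau^{3/4}.$$

*Proof.* Items 1–3 follow from Chebyshev's inequality and Lemma 3.1, with a finite net for item 3.

For item 4, a given hyperplane meets a ball of radius $\tau$ with probability at most $C\tau/n$. For a pair of points of a unit lattice in $E_j$, Bernstein's inequality gives both bounds, with $\tau^{3/4}/4$ in the second, outside an event of probability $Ce^{-c\sqrt\tau}$. Outside an event of the same order, at most a small multiple of $\tau^{3/4}$ hyperplanes pass within $\sqrt d$ of either point. This extends the bounds to nearby points and to all patterns. The failure probabilities sum to at most $CR^de^{-c\sqrt T}\to0$. ∎

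We record some consequences on $\Omega_n$. For $h,h'$ as in item 4 and a pattern $z$ at $h$, put
$$b_i(h')=\sigma(s_{ij}+\langle x_i,h'\rangle)-z_i(s_{ij}+\langle x_i,h'\rangle)\ge0.$$
Counting hyperplanes gives the first bound below. Integrating item 4 along $[h,h']$ and using Lemma 3.1(3) gives the second:
$$\sum_ib_i(h')\le C|h-h'|(|h-h'|+T),\qquad \sum_ip_ib_i(h')\le\frac{1-3\epsilon_0}2|h-h'|^2+CT^{3/2}. \tag{6}$$
Hence
$$\varphi_j(h')\ge\varphi_j(h)+\langle h-G_j(h,z),h'-h\rangle+c|h'-h|^2-CT^{3/2}. \tag{7}$$

Let $\hat\varphi_j$ be the envelope on $B(0,2R)$. Applying (7) at the midpoint of two contact points shows that every contact set has diameter at most $CT^{3/4}$. So $\hat\varphi_j$ is $C^{1,1}$ on $B(0,R)$, and its gradient equals $a-G_j(a,z)$ at any associated contact point $a$.

By (14) in Appendix C and Lemma 3.1(5), $\nabla^2\eta_\lambda(\bar\theta_j+h/n)\to H_j$ uniformly for $|h|\le2R$. Item 4 now yields
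$$\nabla\hat\varphi_j(h')-\nabla\hat\varphi_j(h)=(\Pi_j-H_j)(h'-h)+o(L) \tag{8}$$
for $h,h'\in B(0,R)$ with $|h-h'|=O(L)$. Also, (7) at $a_0$ extends condition (c) to the whole domain. Thus Lemma A.2 applies at every $(\gamma,T)$-regular point of $B(0,R)$.

**Lemma A.6.** For all $\varepsilon,C_1>0$ there is $\gamma>0$ such that the following holds with probability tending to one. In every ball of $E_j$ with radius $C_1L$ and center in $B(0,R/2)$, the points that are not $(\gamma,T)$-regular for $\varphi_j$ occupy a fraction at most $\varepsilon$ of the volume.

*Proof.* We first show that any deterministic $h_n\in B(0,R)$ is $(\gamma_n,T)$-regular with probability tending to one, whenever $\gamma_n\to0$.

Identify $E_j$ with its limit by rotations that tend to the identity. By the Poisson limit theorem and Lemma 3.1(5), the process $(s_{ij}+\langle x_i,h_n\rangle,x_i,p_i)_i$ converges in law to that of Section A.2 with $p=p_j^*$. Couple the processes so that they converge almost surely. The origin is regular for the limit.

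The slope $y$ and the barycentric weights $\mu_l$ at the origin solve the following linear system: the values (4) agree on the contact cells, $\sum\mu_l=1$, and $y+\sum\mu_lg_{z^l}=0$. Affine independence makes this system nonsingular. For large $n$, the same cells therefore give a nearby solution. It satisfies (a), (b) and, on any fixed ball, (c), with a positive constant independent of $n$.

To control the rest of $B(h_n,T)$, repeat the proof of (7) at the single point $h_n$, with a large constant $T_0$ in place of $T$. The failure probability is at most $Ce^{-c\sqrt{T_0}}$, and the resulting quadratic growth gives (c) outside a large fixed ball. This proves the claim. Hence
$$\lim_{\gamma\to0}\ \limsup_n\ \sup_{|h|\le R}\Pr\big(h\text{ is not }(\gamma,T)\text{-regular}\big)=0.$$

Now let $Y$ be the irregular fraction of a fixed ball of radius $2C_1L$. One sample affects $Y$ only if its hyperplane comes within $T$ of the ball, which has probability $O(L/n)$. It then changes $Y$ by $O(T/L)$. So the Doob martingale of $Y$ has increments $O(T/L)$ and total conditional variance $O(T^2/L)$. By Freedman's inequality, for each fixed $\varepsilon'>0$ we have $\Pr(Y>\mathbb EY+\varepsilon')\le e^{-\Omega(L/T^2)}$. A union bound over $O(R^d)$ lattice centers finishes the proof. ∎

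### A.4 Deformed Samples and Localization

For $u\in(\mathbb R^d)^m$ with $|u|\le L$, define
$$Ax=x+\frac1n\sum_{k\le m}\langle u_k,x\rangle e_k.$$
The point $Ax/|Ax|$ has density $|\det A|^{-1}|A^{-1}\cdot|^{-d}=1+O(L/n)$. Hence the deformed sample $(Ax_i/|Ax_i|)_i$ has $\chi^2$-divergence $O(L^2/n)$ from the original one, and their total variation distance is $o(1)$ uniformly in $u$.

Replace each neuron $\theta$ by $A^\top\theta$. The objective for the deformed sample becomes
$$J_u(\nu)=\frac1{2n}\sum_i\omega_i\big(f^\circ(Ax_i)-f(x_i;\nu)\big)^2+\lambda\int\|\theta\|_u\,d|\nu|,$$
where $\omega_i=|Ax_i|^{-2}$ and $\|\theta\|_u=|A^{-\top}\theta|$. In these coordinates the hyperplanes do not depend on $u$. Given $\nu$, put
$$\tilde p_i=\frac{\omega_i\big(f^\circ(Ax_i)-f(x_i;\nu)\big)}\lambda,\qquad \Psi(\theta)=\|\theta\|_u-\frac1n\sum_i\tilde p_i\sigma(\langle\theta,x_i\rangle),\qquad \Phi_j(h)=n^2\Psi(\bar\theta_j+h/n).$$
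By homogeneity we may place atoms off the sphere. We consider measures
$$\nu=\sum_jr_j\int\delta_{\bar\theta_j+h/n}\,\mu_j(dh), \tag{9}$$
where $r_j\ge0$ and $\mu_j$ is a probability on $B(0,R)\subset E_j$. Let $h_j^u$ be the mean of $\mu_j$, and let $w_j^u=r_j(\bar\theta_j+h_j^u/n)$.

**Lemma A.7.** On $\Omega_n$, for large $n$ and all $|u|\le L$, every minimizer of $J_u$ has the form (9), with
$$|w^u-\bar w|\le CR/n,\qquad |h_j^u|\le R/4,\qquad \tilde p_i=p_i+O(N^{-0.4}).$$
All minimizers share the same $\tilde p$ and $w^u$. The function $\Phi_j$ is nonnegative, $\mu_j$ is carried by its zeros, and its zeros in $B(0,\epsilon_0n)$ lie within $CT^{3/4}$ of $h_j^u$. At each such zero $a$ there is a pattern $z$ with
$$\nabla\|\cdot\|_u(\bar\theta_j+a/n)=\frac1n\sum_i\tilde p_iz_ix_i. \tag{10}$$

*Proof.* First minimize $J_u$ over the measures (9). Comparison with $\bar\nu=\sum_j\bar r_j\delta_{\bar\theta_j}$ gives $r_j\le C$. Put $v=n(w^u-\bar w)$. Then $n(f(x_i;\nu)-f_{\bar w}(x_i))-\langle X_i,v\rangle$ is $O(R)$, and it vanishes unless $i$ is exceptional.

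By convexity, the penalty of $\nu$ exceeds that of $\bar\nu$ by at least $\lambda\langle\bar\theta+O(L/n),v\rangle/n$. The weighted residuals of $\bar\nu$ are $\lambda p_i+O(L/n)$. Expanding the squares and using Lemma A.5, we obtain
$$0\ge n^2\big(J_u(\nu)-J_u(\bar\nu)\big)\ge c|v|^2-CN^{0.55}|v|-C\lambda R^2.$$
So $|v|\le C(\sqrt\lambda+o(1))R$, which gives the three estimates if $\lambda_0$ is small.

Optimality within (9) means that $\Phi_j\ge0$ on $B(0,R)$, with equality on the support of $\mu_j$. The smooth part $\rho_j(h)=n^2\|\bar\theta_j+h/n\|_u$ has Hessian at least $(1-\epsilon_0-o(1))I$ on $B(0,\epsilon_0n)$. Thus (6) gives, for any pattern $z$ at $h$,
$$\Phi_j(h')\ge\Phi_j(h)+\Big\langle\nabla\rho_j(h)-\sum_i\tilde p_iz_ix_i,\ h'-h\Big\rangle+c|h'-h|^2-CT^{3/2}.$$

Applied at midpoints, this shows that the zeros in $B(0,R)$ lie within $CT^{3/4}$ of each other, and hence of $h_j^u$. They are therefore interior and give local minima of the homogeneous function $\Psi$. The sum rule for generalized gradients (Clarke, 1983) gives (10).

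Applied at a zero with that pattern, the inequality shows that $\Phi_j>0$ on the rest of $B(0,\epsilon_0n)$. Outside the $m$ cones, $\Psi>0$ by Lemmas 3.1(4) and A.5(3). Finally, $\frac1n\sum_i\tilde p_i\sigma(\langle\theta,x_i\rangle)>-\|\theta\|_u$ on the sphere, because $\tilde p_i\ge-o(1)$.

These are the optimality conditions over all signed measures. All minimizers have the same fitted values, hence the same $\Psi$, and hence the form (9). The fitted values at non-exceptional indices determine $w^u$. ∎

For each $j$, fix a zero $a_j^u$ and a pattern $z_j^u$ satisfying (10). Put $g_j^u=a_j^u-G_j(a_j^u,z_j^u)$.

**Lemma A.8.** On $\Omega_n$ and for large $n$, let $N^{-0.3}\le\delta\le N^{-0.1}$ and $|h-h_j^u|\le\delta$. Then
$$|g_j^u-\nabla\hat\varphi_j(h)|\le5\sqrt\delta.$$
If $h$ is also $(\gamma,T)$-regular of order $k$, and $n$ is large in terms of $\gamma$, then $\mu_j$ is unique and has exactly $k+1$ atoms.

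*Proof.* Let $\ell'=\varphi_j(a_j^u)+\langle g_j^u,\cdot-a_j^u\rangle$. On $B(0,2R)$ we have $\nabla^2\rho_j=I+O(R/n)$. Together with (10) and (6), this gives
$$|\Phi_j-(\varphi_j-\ell')|\le CT^2N^{-0.4}\le\delta\quad\text{on }B(a_j^u,3T).$$

Let $\ell$ be tangent to $\hat\varphi_j$ at $h$, and write $\ell'-\ell=b+\langle g,\cdot-h\rangle$. On the support of $\mu_j$ we have $\ell'\ge\varphi_j-\delta\ge\ell-\delta$. Integrating gives $b\ge-\delta-\delta|g|$.

We also have $\ell'\le\varphi_j+\delta$ on $B(a_j^u,3T)$. Averaging (2) over the contact points of $\ell$ gives $b+\langle g,t\rangle\le\delta+|t|^2/2$ for $|t|\le1$. Taking $t=\sqrt\delta\,g/|g|$ yields $|g|\le5\sqrt\delta$.

It follows that $\varphi_j-\ell\le CT\sqrt\delta=o(1)$ at every zero of $\Phi_j$ in $B(0,R)$. If $h$ is regular, (c) places each of these zeros within $o(1)$ of some $a_l$. By (b), $\Phi_j$ is strictly convex near $a_l$, so there is at most one zero there. By (a), $\mu_j$ must charge a zero near every $a_l$, and these zeros are affinely independent. The mean $h_j^u$ then determines their weights. ∎

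### A.5 Motion of the Barycenters

For $v\in(\mathbb R^d)^m$, put $\hat h_j(v)=h_j^0+\Pi_jv_j/\bar r_j$ and
$$D_j(v)=\nabla\hat\varphi_j(\hat h_j(v))-\nabla\hat\varphi_j(h_j^0),\qquad \mathcal G(v)=\Sigma_nv+\lambda\,(D_j(v))_j.$$
On the convex set where $|\hat h_j(v)|<R$ for all $j$, the map $\mathcal G$ is Lipschitz and strongly monotone, with $\mathcal G(0)=0$. It therefore has a Lipschitz inverse on every ball of radius $O(L)$ about the origin.

**Lemma A.9.** On $\Omega_n$ and for large $n$, there is a matrix $Q_n$, independent of $u$ and with $\|Q_n\|+\|Q_n^{-1}\|\le C$, such that
$$\big|h_j^u-\hat h_j\big(\mathcal G^{-1}(Q_nu)\big)\big|\le N^{-0.1}\qquad\text{for all }|u|\le L.$$

*Proof.* Put $v=n(w^u-w^0)$ and $\Delta=|v|+L$. Lemma A.7 gives $h_j^u=\hat h_j(v)+O(\Delta R/n)$ and $|a_j^u-a_j^0|\le C\Delta$.

Multiply (10) by $N$ and subtract the equation for $0$ from the equation for $u$. By Taylor's formula, the left side is
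$$\lambda(a_j^u-a_j^0)+\lambda M_ju+O(\Delta R/n),$$
where $M_j$ is a bounded matrix independent of $u$. The right side is
$$\lambda\sum_i\tilde p_i^u(z_{ij}^u-z_{ij}^0)x_i+\lambda\sum_i(\tilde p_i^u-\tilde p_i^0)z_{ij}^0x_i.$$

The first sum has at most $C\Delta$ nonzero terms, each with $|x_i-\Pi_jx_i|\le R/n$. It therefore contributes
$$\lambda\big(G_j(a_j^u,z_j^u)-G_j(a_j^0,z_j^0)\big)+O(\Delta N^{-0.4}).$$

In the second sum, a non-exceptional index has $(z_{ij}^0x_i)_j=X_i$ and
$$N(\tilde p_i^u-\tilde p_i^0)=\big\langle X_i^\circ,(r_k^\circ u_k)_k\big\rangle-2\lambda p_i\sum_kx_i(k)\langle u_k,x_i\rangle-\langle X_i,v\rangle+O(LR/n).$$
For the at most $CR$ exceptional indices, both sides of this formula are $O(\Delta)$, because the fitted function is within $CT/n$ of $f_{w^u}$.

Collecting terms and using $R/n\le N^{-0.4}$, we obtain
$$\Sigma_nv+\lambda(g_j^u-g_j^0)_j=Q_nu+O(\Delta N^{-0.4}),$$
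where $Q_n=\Sigma(w^\circ)\,{\rm diag}(r_k^\circ I_d)+O(\lambda)+o(1)$. This matrix has bounded inverse if $\lambda_0$ is small.

Lemma A.8 with $\delta=N^{-0.3}$ now gives $\mathcal G(v)=Q_nu+O(\Delta N^{-0.4}+N^{-0.15})$. Strong monotonicity yields first $|v|\le CL$, and then $|v-\mathcal G^{-1}(Q_nu)|\le CN^{-0.15}$. ∎

### A.6 Proof of Theorem 3.2

Lemma A.7 with $u=0$ gives positivity and the bounds on the clusters. Fix $t\in[0,1]^m$. For the deformed sample, let $Y(u)=\prod_jt_j^{W_j-1}$ if the minimizer is unique and all $W_j$ are positive and finite. Otherwise let $Y(u)=0$. With $U=\{|u|\le L\}$, the total variation bound gives
$$\mathbb E\,Y(0)=\mathbb E\,\frac1{|U|}\int_UY(u)\,du+o(1). \tag{11}$$

Fix $\varepsilon>0$, and work on the intersection of $\Omega_n$ with the event of Lemma A.6 for a large constant $C_1$. Substitute $u=Q_n^{-1}\mathcal G(v)$, with $v$ ranging over $V_n=\mathcal G^{-1}(Q_nU)$:
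$$\frac1{|U|}\int_UY\,du=\frac{\int_{V_n}Y\det\nabla\mathcal G\,dv}{\int_{V_n}\det\nabla\mathcal G\,dv}. \tag{12}$$

Let $P_j=\Pi_j-\nabla^2\hat\varphi_j(\hat h_j(v))$ and $P={\rm diag}(P_j)$. Then
$$\nabla\mathcal G=\Sigma_n+\lambda\,{\rm diag}\big((\Pi_j-P_j)/\bar r_j\big).$$
Outside a fraction $C\varepsilon$ of $V_n$, all the points $\hat h_j(v)$ are regular. There Lemmas A.2, A.8 and A.9 show that the minimizer is unique and that $P_j$ is a projection of rank $W_j-1$. Thus $Y=\det(I+(\mathsf t-I)P)$. Since $(\Pi_j-P_j)P_j=0$, we obtain
$$Y\det\nabla\mathcal G=\det\big(\nabla\mathcal G+\Sigma_n(\mathsf t-I)P\big)=\det\nabla F, \tag{13}$$
where
$$F(v)=\mathcal G(v)+\Sigma_n(\mathsf t-I)\big(\Pi_jv_j-\bar r_jD_j(v)\big)_j.$$
Both ends of (13) are bounded almost everywhere, so the irregular points contribute $O(\varepsilon)$ to (12).

Take any sequence of samples in the good events, and pass to a subsequence along which $Q_n$ converges. The maps $\mathcal G$ and $F$ are uniformly Lipschitz. By (8), locally uniformly in $v$,
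$$\mathcal G(Lv)/L\to(\Sigma+\Gamma)v,\qquad F(Lv)/L\to\big(\Sigma+\Gamma+\Sigma(\mathsf t-I)H\big)v.$$
In particular, $V_n/L$ converges in measure to an ellipsoid. By Fact A.3, the quotient (12) is eventually within $C\varepsilon$ of
$$\frac{\det\big(\Sigma+\Gamma+\Sigma(\mathsf t-I)H\big)}{\det(\Sigma+\Gamma)}=\frac{\det\big(I+\Gamma^{1/2}\Sigma^{-1}\Gamma^{1/2}+(\mathsf t-I)H\big)}{\det\big(I+\Gamma^{1/2}\Sigma^{-1}\Gamma^{1/2}\big)}=\det\big(I+(\mathsf t-I)K\big).$$
These identities use $\det(I+AB)=\det(I+BA)$ and the fact that $\Gamma$, $H$ and $\mathsf t$ commute.

The sequence of samples and $\varepsilon$ were arbitrary, so (11) gives $\mathbb E\,Y(0)\to\det(I+(\mathsf t-I)K)$. At $t=(1,\dots,1)$ this proves uniqueness with probability tending to one. For general $t$ it proves convergence in distribution. ∎

## B. Proof of Theorem 4.1

**Step 1: location of a narrow minimizer.** Fix an infinite sample sequence whose empirical measures converge weakly to the uniform law, which holds almost surely. Suppose that, along a subsequence, $\nu_n$ has at most $m$ atoms and minimizes $J$ for some $\lambda\in\Lambda_n$.

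Comparison with the teacher measure $\nu^\circ$ gives $\|\nu_n\|_{\rm TV}\le\|\nu^\circ\|_{\rm TV}$ and empirical squared error $O(\lambda)$. Any weak limit $\nu'$ therefore satisfies $f(\cdot;\nu')=f^\circ$. With $\eta_0(\theta)=\mathbb E[p_0(x)\sigma(\langle\theta,x\rangle)]$, we get
$$\int\eta_0\,d\nu'=\mathbb E[p_0f^\circ]=\|\nu^\circ\|_{\rm TV}\ge\|\nu'\|_{\rm TV}.$$
Since $\eta_0\ge0$, Lemma C.1 shows that $\nu'$ is carried by $e_1,\dots,e_m$. Hence $\nu'=\nu^\circ$. As $\nu_n$ has at most $m$ atoms, it represents $f_w$ for some $w\to w^\circ$.

Samples at a fixed small distance from the teacher hyperplanes show that the empirical squared error is at least $c|w-w^\circ|^2$. Comparing with $\nu^\circ$ again gives $|w-w^\circ|\le C\lambda$. Thus $\tilde p_i=(y_i-f_w(x_i))/\lambda$ is bounded, and it equals $\langle X_i^\circ,(w^\circ-w)/\lambda\rangle$ for all but $o(n)$ indices.

The stationarity condition, as in (10), is $w_j/|w_j|=\frac1n\sum_i\tilde p_iz_{ij}x_i$. It yields
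$$(w^\circ-w)/\lambda\to\Sigma(w^\circ)^{-1}(e_j)_j=\xi.$$
The choices were arbitrary, so this convergence is uniform over all such $\lambda$ and minimizers.

**Step 2: a necessary condition.** Write $w_j$ as a multiple of $e_j+a_j/n$ with $a_j\in e_j^\perp$. By Step 1, $a_j$ tends to a deterministic point $a_j^*$, the projection of $-c_*\xi_j/r_j^\circ$ onto $e_j^\perp$. Dual feasibility and stationarity give
$$\sum_i\tilde p_i\,b_i(a_j+t)\le|t|^2/2\qquad(t\in e_j^\perp),$$
where $b_i$ is defined as in Section A.3, with $s_{ij}=nx_i(j)$ and the pattern $(z_{ij})_i$ at $a_j$.

Fix $T_0$ and $\varepsilon>0$. For $|t|\le T_0$, only samples with $x_i(j)=O(1/n)$ contribute, and their number is tight. With probability tending to one, none of them lies within $O(1/n)$ of another teacher hyperplane. Difference quotients of $\sigma$ lie in $[0,1]$, so for these samples $\tilde p_i\ge p_j^-(x_i)-o(1)$. Also, with probability tending to one, no hyperplane meets the segment $[a_j,a_j^*]$.

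Consider the function (3) built from the points $(nx_i(j)+\langle x_i,a_j^*\rangle,x_i)$ and the weights $p_j^-(x_i)$. We have shown that, outside an event of probability $o(1)$, a narrow minimizer forces this function to be at least $-\varepsilon$ on $B(0,T_0)$ for every $j$.

**Step 3: its probability.** These $m$ point processes converge jointly to independent copies of the Poisson process of Section A.2. We have $p_j^-\ge0$ because $p_0\ge0$, and $H_j^-\prec I$ by (1).

Apply the portmanteau theorem, and then let $\varepsilon\to0$ and $T_0\to\infty$. The upper limit in the theorem is at most $\prod_j\Pr(\varphi\ge0)$, where $\varphi$ is (3) with $p=p_j^-$. If $\varphi\ge0$, the origin is a contact point, so its order is zero. By Proposition A.4 at $t=0$, order zero has probability $\det(I-H_j^-)$. Formula (1) gives $\delta_{m,d}$. ∎

## C. Auxiliary Lemmas

### C.1 Gaussian Computations

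Let $g$ be standard Gaussian. The spherical mean of a 2-homogeneous function is $1/d$ times its Gaussian mean. For unit $\theta$, we use the standard formula
$$\mathbb E\big[g\,1\{g(j)>0\}\,\sigma(\langle\theta,g\rangle)\big]=\frac1{2\pi}\Big[\Big(\frac\pi2+\arcsin\theta(j)\Big)\theta+\sqrt{1-\theta(j)^2}\,e_j\Big].$$

The matrix $\Sigma(w^\circ)$ is positive definite: if $\langle v,X_{w^\circ}\rangle=0$ almost everywhere, the region where only neuron $j$ is active gives $v_j=0$. By independence of the Gaussian coordinates, block $j$ of $\Sigma(w^\circ)\xi$ has $j$-th coordinate
$$\frac{2\pi}Z\Big(\frac\alpha2-\frac{m-1}4+\frac{(m-1)\alpha}{2\pi}\Big)=1.$$
Its other coordinates in $[m]$ equal $\frac{2\pi}Z\big(\frac{\alpha-m}4-\frac1{2\pi}\big)=0$, and the rest vanish by symmetry. So $\Sigma(w^\circ)\xi=(e_j)_j$.

Similarly, $\mathcal H_E[p]=(d\sqrt{2\pi})^{-1}\mathbb E[p(g)gg^\top]$ for 1-homogeneous $p$ and $g$ standard Gaussian in $E$. Let $I'$ be the projection onto ${\rm span}\{e_k:k\in[m]\setminus\{j\}\}$, and let $\mathbf 1$ be the sum of these $e_k$. On $e_j^\perp$, with $k,l$ ranging over $[m]\setminus\{j\}$,
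$$\frac Z{2\pi d}\,p_j^\pm(g)=\alpha\sum_k\sigma(g(k))-\sum_{k\ne l}g(k)1\{g(l)>0\}\pm\sigma(\mp\langle\mathbf 1,g\rangle).$$
Integrating the three terms separately gives
$$ZH_j^\pm=\alpha\big((m-1)I+I'\big)-2(\mathbf 1\mathbf 1^\top-I')\pm\sqrt{m-1}\Big(I+\frac{\mathbf 1\mathbf 1^\top}{m-1}\Big).$$
This proves (1). The inequality $\sqrt{m-1}\le m/2$ shows that all six numbers lie in $(0,1)$.

### C.2 The Population Certificate

Akiyama & Suzuki (2021) state the next lemma. We give an independent proof.

**Lemma C.1.** On the sphere, $\eta_0\le1$, with equality exactly at $e_1,\dots,e_m$.

*Proof.* Put $k_j=\theta(j)$ for $j\in[m]$, $S=\sum_jk_j$ and $\chi=\pi/2-1$. Define
$$\rho(k)=\arcsin k-k,\qquad F(k)=\int_0^k\arcsin t\,dt,\qquad Y=\chi-\sum_jF(k_j),\qquad X=\chi-\sum_j\rho(|k_j|).$$
Both $\rho(k)/k^2$ and $F(k)/k^2$ increase strictly to $\chi$ on $(0,1]$. Hence $X,Y\ge0$, and $Y=0$ only if $\theta=\pm e_j$ for some $j\in[m]$. The Gaussian formula gives
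$$Z(1-\eta_0)=\alpha Y+\Big(1-\sum_jk_j^2\Big)+(S-1)^2-\chi(S-1)+\sum_j(S-k_j)\rho(k_j).$$
This vanishes at each $e_j$. If $S\le0$, the last sum is at least $\chi(S-1)$, so the right side is at least $1$.

Suppose now that $S>0$. We use two inequalities, proved below:
$$\text{(I)}\quad F(1)-F(b)-F\big(\sqrt{1-b^2}\big)\ge(1-b)\rho(b)\ \text{ on }[0,1],\qquad\qquad \text{(II)}\quad X^2\le\tfrac{13}2Y.$$

Let $b$ be the Euclidean norm of the negative part of $(k_j)_j$, and let $V=\sum_{k_j>0}\rho(k_j)$. Then
$$\sum_j(S-k_j)\rho(k_j)\ge(S-1)V-(S+b)\rho(b).$$
If $b>0$, at most $m-1$ of the $k_j$ are positive, so $(S+b)^2\le(m-1)(1-b^2)$. Since $Y$ is at least the left side of (I),
$$(m-1)Y-(S+b)\rho(b)\ge\Big(\frac{(S+b)^2}{1+b}-(S+b)\Big)\rho(b)\ge(S-1)\rho(b).$$
This also holds when $b=0$. As $0\le\chi-V-\rho(b)\le X$, we obtain
$$Z(1-\eta_0)\ge\Big(1+\frac2\pi\Big)Y+(S-1)^2-(S-1)\big(\chi-V-\rho(b)\big)\ge\Big(1+\frac2\pi\Big)Y-\frac{X^2}4.$$
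By (II) and $1+2/\pi>13/8$, this is positive unless $Y=0$, in which case $\theta=e_j$ for some $j$.

*Proof of (I).* Put $b=\cos t$. The difference of the two sides vanishes at $t=0$ and $t=\pi/2$, and its derivative is
$$(1-\cos t)\cos t\,\Big[\frac{1-\sin t}{\cos t}-\frac{t-\sin t}{1-\cos t}\Big].$$
The first fraction is $\tan(\pi/4-t/2)$, which decreases. The second increases by the monotone form of l'Hôpital's rule. So the derivative changes sign once, from positive to negative.

*Proof of (II).* Put
$$A(k)=\chi-\frac{\rho(k)}k,\qquad Q(k)=\chi-\frac{F(k)}{k^2},\qquad e(k)=\frac{\sqrt{1-k^2}}{1+\sqrt{1-k^2}}.$$
Then $A=Q+e$. In terms of the Catalan numbers $\mathrm{Cat}_l$,
$$Q=\sum_{l\ge1}\frac{\mathrm{Cat}_l}{2\cdot4^l}\,\frac{1-k^{2l}}{2l+1},\qquad e^2=\sum_{l\ge1}\frac{\mathrm{Cat}_l}{2\cdot4^l}\,\frac{3(1-k^{2l})}{l+2}.$$
Comparing coefficients gives $Q\ge e^2/6+(1-k^2)/48\ge3e^2/16$. Since $e\le1/2$ and $Q\le1/12$,
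$$A^2\le\Big(\frac{16}3+1+\frac1{12}\Big)Q\le\frac{13}2Q.$$
Average over $k$, giving weight $k_j^2$ to $|k_j|$ and the remaining weight to $0$. Then $X$ is at most the average of $A$, and $Y$ is at least the average of $Q$. Jensen's inequality gives (II). ∎

### C.3 Proof of Lemma 3.1

For continuous $p$, differentiating over a moving hemisphere gives
$$\nabla_\theta\,\mathbb E\big[p(x)\,x\,1\{\langle\theta,x\rangle>0\}\big]=|\theta|^{-1}\mathcal H_{\theta^\perp}[p]. \tag{14}$$
Hence $w\mapsto\mathbb E[(f_w-f^\circ)X_w]$ is $C^1$ near $w^\circ$, with derivative $\Sigma(w^\circ)$ there. Apply the implicit function theorem to
$$\mathbb E[(f_w-f^\circ)X_w]+\lambda\,(w_j/|w_j|)_j=0.$$
This gives the curve $\bar w$, item 1 and $|p_\lambda|\le C$. By uniqueness and reflection symmetry, each $\bar w_j$ lies in the span of $e_1,\dots,e_m$.

For small $\lambda>0$ and $j,k\in[m]$, the form of $\xi$ shows that $\bar w_j(k)>0$. Since $\alpha>m-1$, it also shows that $\sum_j\bar w_j(k)\le r_k^\circ-c\lambda$. Sublinearity of $\sigma$ then gives
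$$p_\lambda(x)\ge c\sum_{k\le m}\sigma(x(k)). \tag{15}$$
This proves item 2. As $p_\lambda\to p_0$ almost everywhere, it also gives $p_0\ge0$.

Let $\lambda\to0$ and $x'\to x\in e_j^\perp$, with $x(k)\ne0$ for $k\in[m]\setminus\{j\}$. Neuron $k\neq j$ contributes $\langle\xi_k,x\rangle1\{x(k)>0\}+o(1)$ to $p_\lambda(x')$. Neuron $j$ contributes
$$\frac{\sigma(\langle w_j^\circ,x'\rangle)-\sigma(\langle\bar w_j,x'\rangle)}\lambda\le\sigma(\langle\xi_j,x\rangle)+o(1),$$
with asymptotic equality if $\langle\bar w_j,x'\rangle=o(\lambda)$. This proves the convergence in item 5 for $\lambda_*=0$. For $\lambda_*>0$ it follows from continuity.

The same inequality, (14) and Fatou's lemma show that the upper limit of $\|\nabla^2\eta_\lambda(\theta)\|$ as $(\lambda,\theta)\to(0,e_j)$ is at most $\|H_j^+\|<1$. This gives item 3 for suitable $\epsilon_0$ and $\lambda_0$. Since $\eta_\lambda\to\eta_0$ uniformly on the sphere, Lemma C.1 gives item 4 after decreasing $\lambda_0$.

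It remains to check positivity in item 5. If $\lambda_*>0$, almost every $x\in E_j$ has $x(k)>0$ for some $k\le m$, so (15) applies. If $\lambda_*=0$, the limit of (15) covers almost every $x$ except those with $x(k)<0$ for all $k\in[m]\setminus\{j\}$. At those points $p_j^+(x)=\langle\xi_j,x\rangle>0$. ∎
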